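# A SMOOTHED PIVOT BOUND FOR AFFINE VARIATIONAL INEQUALITIES WITH FEW SOLUTIONS

Claude

*Autonomous unpublished manuscript*

We bound the number of pivots made by the method of Cao and Ferris on the normal equation $A_C(x)=a$. The matrix $A$ is any matrix of norm at most one and is not perturbed. The $m$ inequalities defining $C$, the vector $a$ and the covering vector are normalized and receive Gaussian noise of standard deviation $\sigma$. With probability at least $1-\delta$, if $C$ is a nonempty polytope, the number of pivots is at most a polynomial in $m$, $1/\sigma$ and $1/\delta$ times the multiplicity of $A_C$. The multiplicity is the largest number of nondegenerate solutions for a single right-hand side, and it equals one when $A_C$ is coherently oriented. For unbounded $C$, the bound holds for the pivots made within distance $R$ of the origin, with polynomial dependence on $R$. An example shows that neither the multiplicity nor, for general $A$, the noise in the constraint matrix can be dropped.

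**1. Introduction.** Let $A$ be an $n\times n$ matrix, let $a\in\mathbb R^n$, and let $C=\{z\mid Bz\ge b\}$, where $B$ is $m\times n$ and $m\ge n$. The affine variational inequality asks for $z\in C$ with

$$\text{(AVI)}\qquad \langle Az-a,y-z\rangle\ge0,\quad\forall y\in C.$$

Let $\pi_C$ be the Euclidean projection onto $C$. The normal map of Robinson (1992) is $A_C(x):=A\pi_C(x)+x-\pi_C(x)$. The solutions of (AVI) are the projections of the solutions of

$$\text{(NE)}\qquad A_C(x)=a.$$

Cao and Ferris (1996) solve (NE) by choosing a covering vector $e$ and following the solutions of

$$A_C(x)=a+\mu e\tag{1}$$

from large $\mu$ to $\mu=0$. On the nonnegative orthant this is the method of Lemke (1965). Among other results, they prove that the path reaches a solution when $A_C$ is coherently oriented or $C$ is bounded. Their experiments show short paths, but their theory gives only finiteness. Indeed, coherent orientation allows exponentially many pivots (Murty 1978). Kim, Huber and Ferris (2018) later compared the method with its complementarity reformulation by counting cells in the worst case.

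Probabilistic explanations of short paths go back to the average-case analyses of Smale (1983), Megiddo (1986) and Todd (1986), among others. Spielman and Teng (2004) proved a polynomial bound for a simplex method after a small random perturbation of any linear program, which is the case $A=0$. Such smoothed bounds have since been greatly improved; see Dadush and Huiberts (2020) and Bach and Huiberts (2025). Kelner and Spielman (2006) and Bach, Black, Huiberts and Kafer (2025) obtain bounds without perturbing the constraint matrix, and Li and Singer (2018) treat the Lasso path. All of these smoothed bounds concern convex optimization. For complementary pivoting in general there is a barrier: the Lemke–Howson method does not have polynomial smoothed complexity unless PPAD has randomized polynomial algorithms (Chen, Deng and Teng 2009).

We show that, on perturbed polytopes, the only obstacle to a short path is a large number of solutions. Let $\operatorname{mult}(A_C)$ be the largest number of nondegenerate solutions of $A_C(x)=q$ as $q$ varies. Fix any $A$ with $\|A\|\le1$, and add Gaussian noise of standard deviation $\sigma$ to normalized data $B,b,a,e$. With probability at least $1-\delta$, if $C$ is nonempty and bounded, then

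$$\text{number of pivots}\ \le\ \Big(\frac{m}{\sigma\delta}\Big)^{c}\operatorname{mult}(A_C),\tag{2}$$

where $c$ is an absolute constant (Corollary 4.4). No monotonicity, symmetry or nonsingularity is assumed.

Both sides of (2) refer to the same perturbed problem. This matters because perturbation need not preserve coherent orientation, and an expected multiplicity could be dominated by rare perturbations. From (2), the probability that the perturbed problem is a coherently oriented one on a polytope and still has a long path is at most $\delta$. Guarantees of this conditional form were given for the perceptron algorithm by Blum and Dunagan (2002).

The main result, Theorem 4.3, is more general than (2). It covers unbounded polyhedra, counting the pivots made within a given radius, and it involves only right-hand sides near the ray in (1). For symmetric $A$ it needs no noise in $B$, provided that the least singular value of $B$ is not too small.

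The difficulty is that $A_C$ may flatten its cells, so that many cells fit into a small region without overlapping. We give each cell a regularized volume and show that flattened cells carry only a limited share of the total. The volume of the other cells counts solutions.

In §2 we describe the path and the perturbations. The deterministic estimates are in §3, the probabilistic estimates and main results in §4, and the example in §5. The classical tools we use are a Kac–Rice count of crossings, the argument of Borel's growth lemma, and a Remez inequality. The use of a random right-hand side to compare numbers of faces with their sizes comes from Kelner and Spielman (2006).

Our notation is as follows. The Euclidean norm is $|\cdot|$, the rows of $B$ are the vectors $B_i$, and $\iota_1,\dots,\iota_n$ is the standard basis. For a nonempty face $F$ of $C$, $V_F$ is the subspace parallel to $F$, $\Pi_F$ is the orthogonal projection onto $V_F$, and $N_F$ is the normal cone to $C$ on $\operatorname{ri}F$. The operator $\Pi_FA$ on $V_F$ is denoted by $A_F$. Empty determinants equal one. Integrals over a face or a normal cone use Lebesgue measure of its dimension, which is a unit mass in dimension zero.

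**2. The path and the perturbation model.** The sets $F+N_F$ are the cells of the normal manifold of $C$, and they subdivide $\mathbb R^n$. On $F+N_F$ the normal map is

$$z+\nu\mapsto Az+\nu,\qquad z\in F,\ \nu\in N_F,$$

and its determinant is $\det A_F$. The map is *coherently oriented* if these determinants have the same nonzero sign. This holds if and only if $A_C$ is a homeomorphism (Robinson 1992).

DEFINITION 2.1. A solution of $A_C(x)=q$ is *nondegenerate* if it is interior to a cell $F+N_F$ with $\det A_F\ne0$. For $\mathcal Q\subset\mathbb R^n$, let $\operatorname{mult}_{\mathcal Q}(A_C)$ be the maximum number of nondegenerate solutions over $q\in\mathcal Q$. The subscript is omitted when $\mathcal Q=\mathbb R^n$.

Nondegenerate solutions are isolated, and each cell contains at most one. Hence $\operatorname{mult}(A_C)\le2^m$. If $C$ has a vertex, then $\operatorname{mult}(A_C)\ge1$.

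DEFINITION 2.2. Let $\|A\|\le1$ and $0<\sigma\le1$. Let $\bar a$, $\bar e$ and the rows $(\bar B_i,\bar b_i)$ have norm at most one. In the *general model*, $a,e,B,b$ are obtained by adding independent $N(0,\sigma^2)$ variables to all entries of $\bar a,\bar e,\bar B,\bar b$. The *restricted model* is the same except that $B=\bar B$, which is assumed to have rank $n$.

In both models the system is almost surely *simple*: $B$ has rank $n$, and the rows that hold with equality at any one point are linearly independent. We assume this from now on. A face $F$ with active set $\alpha$ then has dimension $n-|\alpha|$, and $N_F$ is generated by the vectors $-B_i$, $i\in\alpha$.

A *wall* is a pair $(G,F)$ in which $G$ is a facet of the face $F$. We identify it with $G+N_F$, the common facet of the cells of $G$ and $F$. If $i$ is the constraint active on $G$ but not on $F$, put

$$\theta(G,F):=|\Pi_FB_i|>0,\qquad u(G,F):=\Pi_FB_i/\theta(G,F).$$

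Thus $V_F$ is the orthogonal sum of $V_G$ and the line spanned by $u$.

The method starts at a vertex $x_e$ with $e\in\operatorname{int}N_C(x_e)$. Almost surely such a vertex exists whenever $\langle e,\cdot\rangle$ attains a maximum on $C$. Finding it is a linear program, which replaces the preliminary search for a vertex in Cao and Ferris (1996); we do not count that work. The method then follows the component of the solution set of (1), with $\mu\ge0$, that contains the ray in the cell of $x_e$. A *pivot* is a passage through a wall.

For fixed $C$ and $e$, almost every $a$ is a regular value of $(x,\mu)\mapsto A_C(x)-\mu e$ in the sense of Eaves (1976). The path is then a simple curve, and it crosses each wall at most once. Let $\mathcal N_R$ be the number of walls containing a point $x$ that satisfies (1) for some $\mu\ge0$ and has $|\pi_C(x)|\le R$. Almost surely, $\mathcal N_R$ bounds the number of pivots made at points $z=\pi_C(x)$ with $|z|\le R$. When $C$ is empty, we take $\mathcal N_R$ and the multiplicity to be zero.

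**3. Geometric estimates.** Fix $R\ge1$ and $0<\delta\le1/2$, and put $\Lambda:=100mR/(\sigma\delta)$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. A parameter $\varepsilon\in(0,1]$ will be chosen in §4, and no implied constant depends on it.

Call $(B,b)$ *tame* if

$$|B_i|\le\Lambda,\quad |b_i|\le\Lambda\quad\forall i,\qquad |Bz|\ge\Lambda^{-2}|z|\quad\forall z.$$

In this section $(B,b)$ is fixed and tame. Define the half-space

$$H:=\Big\{z\ \Big|\ \sum_i\langle B_i,z\rangle\le\Lambda^2\Big\}.$$

It contains the ball of radius $R$. For $z\in C\cap H$ we have $\sum_i|\langle B_i,z\rangle|\le\Lambda^2+2m\Lambda$, so

$$|z|\le R_0:=3\Lambda^4\qquad\text{on }C\cap H.\tag{3}$$

We first make the range of the parameter bounded. For $\mu=\tan\varphi$ with $0\le\varphi<\pi/2$, put

$$\hat A:=(\cos\varphi)A,\qquad\bar q:=(\cos\varphi)\bar a+(\sin\varphi)\bar e.$$

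After the normal vector is rescaled, (1) becomes

$$\hat Az+\nu=(\cos\varphi)a+(\sin\varphi)e.\tag{4}$$

The right side has law $N(\bar q,\sigma^2I)$. We majorize its centered density by

$$\omega(y):=(2\pi\sigma^2)^{-n/2}\Big(1+\frac{|y|^2}{p\sigma^2}\Big)^{-p/2},\qquad p:=8m^2.$$

By Lemma A.1,

$$|\nabla\log\omega(y)|\le\frac{L}{1+|y|},\qquad L:=16m^2/\sigma.\tag{5}$$

Faces and walls receive the weights

$$w(F):=\int_{F\cap H}\int_{N_F}\omega(\hat Az+\nu-\bar q)\,d\nu\,dz,\qquad w(G,F):=\int_{G\cap H}\int_{N_F}\omega(\hat Az+\nu-\bar q)\,d\nu\,dz.$$

Here and below the dependence on $\varphi$ is suppressed. For nonnegative functions $f$ on faces and $g$ on walls, write

$$[f]:=\int_0^{\pi/2}\sum_Fw(F)f(F)\,d\varphi,\qquad[g]_\partial:=\int_0^{\pi/2}\sum_{(G,F)}w(G,F)g(G,F)\,d\varphi.$$

Next we regularize the determinants. Define

$$S_F:=(\hat A_F^T\hat A_F+\varepsilon^2I)^{-1/2},\qquad D(F):=\det S_F^{-1},\qquad r(F):=\|S_F\|,$$

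with $D=1$ and $r=0$ at vertices. Thus $D(F)$ is the factor by which $y\mapsto(\hat A_Fy,\varepsilon y)$ multiplies volume on $V_F$. For a wall, let $W(G,F)$ be the volume factor of the same map restricted to $V_G$. The cofactor formula for the Gram matrix $S_F^{-2}$ gives

$$W(G,F)=D(F)\,|S_Fu(G,F)|\le D(F)r(F).\tag{6}$$

The total regularized volume is $U:=[D]$. By (3) and Lemma A.1,

$$U\le U_0:=\pi\,2^m(4R_0/\sigma)^n,\qquad\log(1+U_0)\lesssim1.\tag{7}$$

The first lemma reduces the count of pivots to an estimate of wall area.

LEMMA 3.1. *The expectation of $\mathcal N_R$ over $a$ and $e$ satisfies $\mathbb E_{a,e}\,\mathcal N_R\lesssim[W]_\partial$.*

PROOF. Fix a wall $(G,F)$. If it is counted in $\mathcal N_R$, then by (4) the pair $(a,e)$ is in the image of the map

$$(\varphi,z,\nu,q')\mapsto(q\cos\varphi-q'\sin\varphi,\ q\sin\varphi+q'\cos\varphi),\qquad q:=\hat Az+\nu,$$

where $z\in G$, $|z|\le R$, $\nu\in N_F$ and $q'\in\mathbb R^n$. There are $2n$ variables. After a rotation of the target, the differential is $(dq-q'd\varphi,\ dq'+q\,d\varphi)$.

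For fixed $\varphi$, the map $(z,\nu)\mapsto q$ has the same volume factor as $\hat A_F$ on $V_G$, because $N_F$ spans $V_F^\perp$. This factor is at most $W(G,F)$. Since $|\partial q/\partial\varphi|\le R$, the absolute Jacobian is at most $W(G,F)(R+|q'|)$.

The density of $(a,e)$ at the image point is the product of two Gaussian densities with covariance $\sigma^2I$. One is in $q$, with mean $\bar q$, and is at most $\omega(q-\bar q)$. The other is in $q'$, with mean of norm at most $2$. By the area formula, the wall is counted with probability at most

$$(R+2+\sqrt n)\int_0^{\pi/2}w(G,F)W(G,F)\,d\varphi.$$

Now sum over the walls. □

The next lemma says that a flattened cell has large wall area compared with its volume.

LEMMA 3.2. $[Dr]\lesssim U+[W]_\partial$.

PROOF. Fix $\varphi$ and a face $F$ of positive dimension. Choose a unit vector $d\in V_F$ with $S_Fd=r(F)d$, with its sign such that $\sum_i\langle B_i,d\rangle\le0$. Then $s:=|\hat A_Fd|\le1/r(F)$.

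On $(F\cap H)\times N_F$, consider the constant direction $(d,-(I-\Pi_F)\hat Ad)$. Along it, $\hat Az+\nu$ moves with speed $s$. The function $\psi:=R_0+\langle d,z\rangle$ takes values in $[0,2R_0]$ and has derivative one. By (5), the derivative of $\psi\omega$ is at least $(1-2R_0Ls)\omega$.

Integrate this inequality along the chords in the chosen direction, all of which are bounded. The boundary of $H$ makes a nonpositive contribution, by the choice of sign. The other facets come from the walls $(G,F)$ and $(F,F')$. Hence

$$\frac{w(F)}{2R_0}\le Ls\,w(F)+\sum_Gw(G,F)\,|\langle u(G,F),d\rangle|+\sum_{F'}w(F,F')\,|\langle u(F,F'),\hat Ad\rangle|.\tag{8}$$

We multiply (8) by $D(F)r(F)$. For the first sum, (6) gives

$$D(F)r(F)|\langle u,d\rangle|=D(F)|\langle S_Fu,d\rangle|\le W(G,F).$$

For the second, put $v:=\Pi_F\hat A^Tu(F,F')$. The Gram matrix defining $W(F,F')$ is $S_F^{-2}+vv^T$, so

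$$W(F,F')=D(F)(1+|S_Fv|^2)^{1/2}\ge D(F)r(F)|\langle v,d\rangle|.$$

Each wall occurs for at most two faces. Summing over $F$ and integrating over $\varphi$ gives $[Dr]\le2R_0(LU+2[W]_\partial)$. □

We now bound wall area in terms of the two adjacent cells. The weight of a wall is easily compared with that of its smaller face.

LEMMA 3.3. *For every nonnegative function $f$ on faces, $[\theta(G,F)f(G)]_\partial\lesssim[f]$.*

PROOF. Let $i$ be the constraint defining the wall. The map $(\nu,t)\mapsto\nu-tB_i$ takes $N_F\times\mathbb R_+$ bijectively onto $N_G$, with Jacobian $\theta$. By (5), $\omega(y-tB_i)\ge\omega(y)\exp(-L\Lambda t)$. Thus $\theta\,w(G,F)\le L\Lambda\,w(G)$. Each $G$ is a facet of at most $n$ faces. □

To compare $W(G,F)$ with the two determinants for nonsymmetric $A$, we shall tilt $G$ inside $F$. For an $n\times k$ matrix $Z$, let $P(Z)$ be the vector listing all $j\times j$ minors of $Z^T\hat AZ$, each multiplied by $\varepsilon^{k-j}$, for $0\le j\le k$. If the columns of $Z_F$ are an orthonormal basis of $V_F$, the Cauchy–Binet formula gives

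$$|P(Z_F)|=D(F).$$

For an $n\times n$ matrix $E$ and a polynomial map $\Phi$, define

$$(\partial_E\Phi)(Z):=\frac{d}{dt}\Phi((I+tE)Z)\Big|_{t=0}.$$

This is linear in $E$. A *shear* is a matrix $E=\xi\eta^T$ with $\xi,\eta$ orthonormal. It satisfies $(I+sE)(I+tE)=I+(s+t)E$. If $\Phi$ is $P$ or an iterated derivative of $P$, and $E$ is a shear, two facts hold.

(i) The map $t\mapsto\Phi((I+tE)Z)$ has degree at most two, and its derivative is $(\partial_E\Phi)((I+tE)Z)$. Indeed, every exterior power of $I+tE$ is affine in $t$, and each minor involves it twice. Further differentiation in other variables does not raise the degree.

(ii) Let $|t|\le1$. If $Z$ has orthonormal columns and $\tilde Z$ is an orthonormal basis of the range of $(I+tE)Z$, then $|\Phi((I+tE)Z)|$ and $|\Phi(\tilde Z)|$ differ by a factor of at most $4$. To see this, note that $I+tE$ and its inverse expand volumes of every dimension by at most $2$. Write $(I+tE)Z=\tilde ZK$. The two vectors are related, block by block, by multiplication on both sides with exterior powers of $K$. These powers and their inverses have norm at most $2$.

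The same transformation rule shows that $|\Phi(Z_F)|$ does not depend on the orthonormal basis. Let $\mathcal E$ consist of the $n^2-1$ shears

$$\iota_j\iota_k^T\quad(j\ne k),\qquad\tfrac12(\iota_j+\iota_n)(\iota_j-\iota_n)^T\quad(j<n).$$

Every matrix of trace zero with entries in $[-1,1]$ is a combination of these with coefficients in $[-2,2]$. Put

$$D^*(G):=|P(Z_G)|+\sum_{E\in\mathcal E}|\partial_EP(Z_G)|+\sum_{E,E'\in\mathcal E}|\partial_E\partial_{E'}P(Z_G)|.$$

LEMMA 3.4. *Every wall satisfies*

$$\varepsilon W(G,F)^2\le1152\,D(F)D^*(G).$$

*If $A$ is symmetric, then $\varepsilon W(G,F)^2\le D(F)D(G)$.*

PROOF. Write $X=\hat A_F$, $S=S_F$, $S'=(XX^T+\varepsilon^2I)^{-1/2}$ and $u=u(G,F)$. The matrix

$$\begin{bmatrix}\varepsilon I&X\\-X^T&\varepsilon I\end{bmatrix}\quad\text{has determinant }D(F)^2\text{ and inverse}\quad\begin{bmatrix}\varepsilon S'^2&-XS^2\\S^2X^T&\varepsilon S^2\end{bmatrix}.$$

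For a unit vector $y\in V_F$, let $D_y$ be the regularized determinant for the subspace $V_F\cap y^\perp$. Choose an orthonormal basis containing $y$, and delete the two rows and columns corresponding to $y$. Jacobi's identity for complementary minors gives

$$D_y^2/D(F)^2=\varepsilon^2|Sy|^2|S'y|^2+\langle y,XS^2y\rangle^2.$$

In particular,

$$D_y\ge\varepsilon D(F)\,|Sy|\,|S'y|.\tag{9}$$

If $A$ is symmetric, then $S=S'$, and the second assertion follows from (6) by taking $y=u$.

In general, $S$ and $S'$ have the same largest eigenvalue $r=r(F)$. Choose corresponding unit eigenvectors $d,d'$ with $\langle d,d'\rangle\ge0$, and consider

$$y_t:=u+t(d+d'),\qquad t\in\{-\tfrac14,0,\tfrac14\}.$$

Both $\langle d,y_t\rangle$ and $\langle d',y_t\rangle$ have slope at least one in $t$. Each is therefore smaller than $1/8$ in absolute value for at most one of the three values. Choose $t$ for which neither is, and put $y:=y_t/|y_t|$. Since $|y_t|\le3/2$, (9) gives

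$$D_y\ge\varepsilon D(F)r^2/144.\tag{10}$$

As $|y_t-u|\le1/2$, the vector $y$ is a multiple of $u-g$ for some $g\in V_G$ with $|g|\le1$. Put $E:=ug^T$, which is zero or $|g|$ times a shear. Then $V_F\cap y^\perp=(I+E)V_G$. By (ii), by (i), and by expanding $E$ in $\mathcal E$,

$$D_y\le4\big|P(Z_G)+\partial_EP(Z_G)+\tfrac12\partial_E\partial_EP(Z_G)\big|\le8D^*(G).$$

Combine this with (10) and (6). □

**4. Complexity results.** Two further estimates are needed, and each holds for most individual polyhedra. The first uses only the noise in $b$. It compares walls with their larger faces.

LEMMA 4.1. *In either model, outside an event of probability at most $\delta/4$, tame data satisfy*

$$[D(F)/\theta(G,F)]_\partial\lesssim1+U.$$

PROOF. Fix $i$. Condition on $B$ and on $b_j$ for $j\ne i$, and suppose that these satisfy the conditions for tameness. Consider the index sets $\alpha\not\ni i$ for which the rows in $\alpha\cup\{i\}$ are independent. Let $F_\alpha$ be the set defined by all constraints except $i$, with equality on $\alpha$. The associated cone $N_\alpha$ and determinant $D_\alpha$ do not depend on $b_i$. Define

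$$g(t):=\int_0^{\pi/2}\sum_\alpha D_\alpha\int_{F_\alpha\cap H\cap\{\langle B_i,z\rangle\ge t\}}\int_{N_\alpha}\omega(\hat Az+\nu-\bar q)\,d\nu\,dz\,d\varphi.$$

When $b_i=t$, the nonzero terms of $g(t)$ are terms of $U$, so $g(b_i)\le U$. The estimate in (7) also gives $g(-\Lambda)\le U_0$.

Slice each $F_\alpha$ by the level sets of $\langle B_i,\cdot\rangle$. The gradient of this function along $F_\alpha$ has norm $\theta$. Hence $g$ is absolutely continuous on $[-\Lambda,\Lambda]$, and for almost every $t$ the number $-g'(t)$ is the contribution of constraint $i$ to $[D(F)/\theta]_\partial$ when $b_i=t$. Moreover,

$$\int_{-\Lambda}^{\Lambda}\frac{-g'(t)}{1+g(t)}\,dt\le\log(1+U_0).$$

The density of $b_i$ is at most $1/\sigma$. Summing over $i$, we obtain

$$\mathbb E\left(\mathbf 1_{\rm tame}\,\frac{[D(F)/\theta]_\partial}{1+U}\right)\le\frac m\sigma\log(1+U_0).$$

Markov's inequality and (7) finish the proof. □

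The second estimate uses the noise in $B$. We move all rows together, in such a way that $C$ undergoes a linear transformation and keeps its face structure.

LEMMA 4.2. *In the general model, outside an event of probability at most $\delta/4$, tame data satisfy $[D^*]\lesssim U$.*

PROOF. Write $\|\Phi\|_B:=[\,|\Phi(Z_F)|\,]$, computed for the polyhedron with matrix $B$, and put $h:=1/(4LR_0)$. Fix $E=\xi\eta^T\in\mathcal E$, and let $\Phi$ be $P$ or $\partial_{E'}P$ with $E'\in\mathcal E$. We claim that for every $M>0$,

$$\Pr\{\text{tame and }\|\partial_E\Phi\|_B>M\|\Phi\|_B\}\le400/\sqrt{hM}.\tag{11}$$

Condition on $b$, on $B(I-\eta\eta^T)$, and on the component of $B\eta$ orthogonal to $B\xi$. The second of these determines $B\xi$. The matrix now ranges over a line

$$B(t)=B(0)(I-tE),$$

and $t$ is Gaussian with standard deviation $\sigma/|B\xi|$. Partition the line into intervals of length $h$. Consider an interval containing a tame point, and shift the parameter so that this point is $t=0$.

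The polyhedron, its faces and the half-space $H$ at $t$ are the images of those at $0$ under $I+tE$. The normal cones are transformed by $I-tE^T$. For $z\in F\cap H$ and $\nu\in N_F$ at $t=0$, put

$$\nu(t):=(I-tE^T)\nu,\qquad y(t):=\hat A(I+tE)z+\nu(t)-\bar q.$$

Since $E^T\nu=E^T\nu(t)$, for $|t|\le h$ we have

$$|y'(t)|\le R_0+|\nu(t)|\le3R_0+2+|y(t)|\le4R_0(1+|y(t)|).$$

By (5), $\omega(y(t))$ stays within a factor $\exp(1)$ of $\omega(y(0))$. The volume elements of the face and of its normal cone each change by a factor of at most $2$.

Let $\chi(t)$ be the family of vectors $\Phi((I+tE)Z_F)$, indexed by $\varphi$ and by the faces at $t=0$. Give such families the seminorm $[\,|\cdot|\,]$ with the weights at $t=0$. By (i), $\chi$ is a polynomial of degree at most two. By (i), (ii) and the comparison of weights, $\|\Phi\|_{B(t)}$ is within a factor $50$ of $\|\chi(t)\|$, and $\|\partial_E\Phi\|_{B(t)}$ is within a factor $50$ of $\|\chi'(t)\|$.

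The event in (11) therefore implies $\|\chi'(t)\|>(M/2500)\|\chi(t)\|$. By Lemma A.2, it occupies measure at most $200\sqrt{h/M}$ in the interval.

On a line with a tame point, the density of $t$ is at most $\sqrt m\Lambda/\sigma\le1/(2h)$. It is unimodal, so the sum of its suprema over the intervals is at most $2/h$. This proves (11).

There are at most $n^4$ pairs $(\Phi,E)$. Take $M:=(1600n^4/\delta)^2/h\lesssim1$. Outside the union of the events (11), tame data satisfy $[D^*]\le(1+n^2M+n^4M^2)U$. □

We can now prove the main theorem. The right-hand sides that matter are those in

$$\mathcal Q:=\big\{\bar a+\mu\bar e+y\ \big|\ \mu\ge0,\ |y|\le3m\sigma\sqrt{1+\mu^2}\big\}.$$

THEOREM 4.3. *There is an absolute constant $c$ with the following property. Let $R\ge1$ and $0<\delta\le1/2$. Suppose that either*

(a) *the data follow the general model; or*

(b) *the data follow the restricted model, $A$ is symmetric, and the least singular value of $B$ is at least $1/R$.*

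*Then, with probability at least $1-\delta$,*

$$\mathcal N_R\le\Big(\frac{mR}{\sigma\delta}\Big)^c\big(1+\operatorname{mult}_{\mathcal Q}(A_C)\big).$$

PROOF. Let $\tilde D:=D^*$ in case (a) and $\tilde D:=D$ in case (b). By Lemmas A.3, 4.1 and 4.2, for any fixed $\varepsilon$, with probability at least $1-3\delta/4$ the data are tame and

$$[D(F)/\theta]_\partial\lesssim1+U,\qquad[\tilde D]\lesssim U.$$

Fix such $(B,b)$. Lemma 3.4, the Cauchy–Schwarz inequality and Lemma 3.3 give

$$[W]_\partial\lesssim\varepsilon^{-1/2}\,[D(F)/\theta]_\partial^{1/2}\,[\theta\tilde D(G)]_\partial^{1/2}\lesssim\varepsilon^{-1/2}(1+U).\tag{12}$$

By Lemma 3.2, there is an absolute constant $c_1\ge0$ such that

$$[Dr]\le\Lambda^{c_1}\varepsilon^{-1/2}(1+U).$$

Since $c_1$ does not depend on $\varepsilon$, we may use the deterministic value $\varepsilon:=1/(16n\Lambda^{2c_1})$ throughout.

Call a pair $(\varphi,F)$ *flat* if $r(F)>1/(2\sqrt n\,\varepsilon)$. The flat pairs contribute to $U$ at most

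$$2\sqrt n\,\varepsilon\,[Dr]\le(1+U)/2.$$

For any other pair, every singular value $s$ of $\hat A_F$ satisfies $s^2\ge3n\varepsilon^2$, and so

$$D(F)\le\Big(1+\frac1{3n}\Big)^{n/2}|\det\hat A_F|\le2|\det\hat A_F|.$$

As $U$ is finite, it follows that

$$U\le1+4\,[\,|\det\hat A_F|\,].\tag{13}$$

The last term counts solutions. Let $k(q)$ be the number of nondegenerate solutions of $A_C(x)=q$, and put $\kappa:=\operatorname{mult}_{\mathcal Q}(A_C)$. A change of variables on each nonsingular cell gives

$$\sum_Fw(F)|\det\hat A_F|=\int_{\mathbb R^n}\omega(y)\,k\Big(\frac{\bar q+y}{\cos\varphi}\Big)\,dy.$$

For $|y|\le3m\sigma$ the argument of $k$ lies in $\mathcal Q$, and everywhere $k\le2^m$. By Lemma A.1 the integral is at most $2\kappa+2$. Hence (13) gives $U\le1+4\pi(1+\kappa)$.

Since $\varepsilon^{-1/2}\lesssim1$ for our choice of $\varepsilon$, (12) and Lemma 3.1 yield $\mathbb E_{a,e}\,\mathcal N_R\lesssim1+\kappa$. By Markov's inequality, $\mathcal N_R\lesssim1+\kappa$ except with probability $\delta/4$. Finally, $\Lambda\le(mR/(\sigma\delta))^8$. □

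For polytopes the radius can be eliminated. In the corollaries, $c$ denotes a possibly larger absolute constant, and $0<\delta\le1/2$.

COROLLARY 4.4. *In the general model, the following holds with probability at least $1-\delta$. If $C$ is nonempty and bounded, the method solves* (AVI) *in at most $(m/(\sigma\delta))^c\operatorname{mult}(A_C)$ pivots.*

PROOF. Suppose that $C$ is nonempty and bounded. For large $\mu$, any solution of (1) has $a+\mu e-Az\in\operatorname{int}N_C(x_e)$, and hence $z=x_e$. For bounded $\mu$ the solutions are bounded. Thus there is no ray other than the starting ray, and the path reaches $\mu=0$.

Take $R:=4m^3/(\sigma\delta)$. By Lemma A.4, the probability that $C$ is bounded and has a point of norm greater than $R$ is at most $\delta/2$. Apply Theorem 4.3 with $\delta/2$, and use $\operatorname{mult}(A_C)\ge1$. □

This gives a quantitative counterpart of the termination theorem of Cao and Ferris (1996, Theorem 2.3). It remains useful when coherent orientation fails on some faces.

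COROLLARY 4.5. *In the general model, each of the following holds with probability at least $1-\delta$.*

(a) *If $C$ is nonempty and bounded, and exactly $\ell$ of its faces have $\det A_F<0$, the method solves* (AVI) *in at most $(m/(\sigma\delta))^c(1+2\ell)$ pivots. Here $\ell=0$ if $A_C$ is coherently oriented or $A+A^T$ is positive semidefinite.*

(b) *For a given $R\ge1$, if $A_C$ is coherently oriented or $A+A^T$ is positive semidefinite, then $\mathcal N_R\le(mR/(\sigma\delta))^c$, whether or not $C$ is bounded.*

PROOF. (a) The map $A_C(x)-x$ is bounded, so $A_C$ has degree one. At a regular value there are at most $\ell$ solutions with negative determinant, and exactly one more with positive determinant. Nondegenerate solutions persist under small changes of the right-hand side. Hence $\operatorname{mult}(A_C)\le1+2\ell$. Vertices have determinant one, so coherent orientation forces $\ell=0$. If $A+A^T$ is positive semidefinite, no $A_F$ has a negative real eigenvalue, and again $\ell=0$.

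(b) In the first case $A_C$ is injective. In the second, the variational inequality is monotone and its solution sets are convex. In both cases the multiplicity is at most one. □

**5. Lower bounds.** A single family shows that the multiplicity cannot be omitted from (2) and that symmetry cannot be omitted from Theorem 4.3(b). It uses the familiar doubling of oscillations by an iterated tent map.

THEOREM 5.1. *For $n=2k+1$, $m=2n$ and $\sigma=n^{-3}$, there are data as in Definition 2.2 for which the following holds, in either model, with probability tending to one as $k\to\infty$. The set $C$ is a polytope in the ball of radius $2\sqrt n$, and the method makes at least $2^k-1$ pivots. In the restricted model, moreover, $A_C$ is coherently oriented and the least singular value of $B$ is at least one.*

PROOF. Write $z=(s_0,u_1,v_1,\dots,u_k,v_k)$, and put $s_j:=u_j-v_j$ for $j\ge1$. Let $Mz$ have the components

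$$s_0,\qquad u_j-5s_{j-1},\quad v_j-5s_{j-1}\qquad(1\le j\le k).$$

Then $M$ is unit lower triangular and $\|M\|\le11$. Take

$$A:=\frac{M}{11n},\qquad\bar a:=\frac{(0,-1,-3,\dots,-1,-3)}{11n},\qquad\bar e:=\frac{\iota_1}{11n}.$$

Let the unperturbed constraints be those of $[0,1]^n$, with each row $(\bar B_i,\bar b_i)$ scaled to unit norm. The least singular value of $\bar B$ exceeds one. In the restricted model $C$ is a box, so each $A_F$ is a principal submatrix of $A$ and has positive determinant.

Let $\tau:=c_0/n^2$, where $c_0$ is a small absolute constant. With probability tending to one, every entry of the noise is at most $\tau$ in absolute value. Then

$$[5n\tau,1-5n\tau]^n\subset C\subset[-5n\tau,1+5n\tau]^n.$$

At a point of the path with $0\le\mu\le1$, we have $z=\pi_C(y)$ for $y:=z-11n(Az-a-\mu e)$, and $|y|=O(\sqrt n)$. Let $z'$ be the projection of $y$ onto the cube. Adding the variational inequalities for the two projections gives

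$$|z-z'|^2\le5n^{3/2}\tau\,(|y-z|+|y-z'|)=O(c_0).$$

The noise in $a$ and $e$ contributes $O(c_0)$ to $y$. Write $\operatorname{clip}$ for projection onto $[0,1]$. For small $c_0$, each of the relations

$$s_0=\mu,\qquad u_j=\operatorname{clip}(5s_{j-1}-1),\qquad v_j=\operatorname{clip}(5s_{j-1}-3)$$

therefore holds with error at most $1/20$. It follows that $s_j\le0.1$ whenever $s_{j-1}\le0.1$ or $s_{j-1}\ge0.9$, and that $s_j\ge0.9$ whenever $s_{j-1}=1/2$.

Follow the path from its last point with $\mu=1$ to its end at $\mu=0$. On this portion $s_0$ passes from above $0.9$ to below $0.1$. By continuity, every passage of $s_{j-1}$ between these levels forces two passages of $s_j$. Thus $s_k$ makes at least $2^k$ passages in alternating directions. Since $s_k$ is affine on each segment, there are at least $2^k-1$ pivots. □

The multiplicity in this example is at most $4^n$. Hence (2) becomes false if $\operatorname{mult}(A_C)$ is replaced by any fixed power of it with exponent less than $1/4$.

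**6. Conclusions.** On a perturbed polytope, and for any normalized matrix, the method of Cao and Ferris with high probability makes at most polynomially many pivots per unit of multiplicity. Coherent orientation, which was known to guarantee termination, therefore also gives a smoothed polynomial bound on polytopes.

The result has three limitations. It is a tail bound with polynomial dependence on $1/\delta$, and it does not bound the expected number of pivots. The exponent is large, so for linear programs the bounds cited in §1 are much sharper. For unbounded polyhedra the bound depends on the radius reached by the pivots, and we do not know whether this dependence can be removed for general $A$.

**Appendix A. Auxiliary estimates.** This appendix collects four elementary facts used above.

LEMMA A.1. *The function $\omega$ majorizes the $N(0,\sigma^2I)$ density and satisfies* (5). *Its integral is at most $2$ over $\mathbb R^n$, at most $2^{1-m}$ over $\{|y|\ge3m\sigma\}$, and at most $2\sigma^{-n}$ over any affine subspace.*

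PROOF. The first assertion follows from $1+t\le\exp t$. Since $|\nabla\log\omega(y)|=p|y|/(p\sigma^2+|y|^2)$,

$$(1+|y|)|\nabla\log\omega(y)|\le\sqrt p/(2\sigma)+p\le L.$$

For $2s>n+2$, the log-convexity of $\Gamma$ gives

$$(2\pi\sigma^2)^{-n/2}\int\Big(1+\frac{|y|^2}{p\sigma^2}\Big)^{-s}dy=\Big(\frac p2\Big)^{n/2}\frac{\Gamma(s-n/2)}{\Gamma(s)}\le\Big(\frac{p}{2s-n-2}\Big)^{n/2}.$$

This is at most $2$ for $s=p/2$, and at most $8^{n/2}$ for $s=p/4$. When $|y|\ge3m\sigma$ we have $1+|y|^2/(p\sigma^2)\ge2$. The tail integral is therefore at most $2^{-2m^2}8^{n/2}\le2^{1-m}$.

The integral over an affine subspace of dimension $j$ is at most that over the parallel linear subspace. By the same calculation in dimension $j$, this is at most $2(2\pi\sigma^2)^{-(n-j)/2}\le2\sigma^{-n}$. □

LEMMA A.2. *Let $\chi$ be a polynomial of degree at most two with values in a seminormed space, and let $J$ be a closed interval of length $h$. The set of $t\in J$ with $\|\chi'(t)\|>M\|\chi(t)\|$ has measure at most $4\sqrt{h/M}$.*

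PROOF. Let $K=\|\chi'(t_0)\|$ be the maximum of $\|\chi'\|$ on $J$. We may assume that $K>0$. By the Hahn–Banach theorem there is a real polynomial $f$ of degree at most two with $|f|\le\|\chi\|$ and $f'(t_0)=K$. On the set in question, $|f|<K/M$.

If the set has measure greater than $2\rho$, it contains three points at mutual distances at least $\rho$. Lagrange interpolation at these points gives $K\le(K/M)\,4h/\rho^2$. Hence $\rho\le2\sqrt{h/M}$. □

LEMMA A.3. *Under either hypothesis of Theorem 4.3, the data are tame with probability at least $1-\delta/4$.*

PROOF. We have $\mathbb E|(B_i,b_i)|^2\le n+2$. Thus some row has norm greater than $\Lambda$ with probability at most $3m^2/\Lambda^2\le\delta/8$. In case (b) the condition on $|Bz|$ holds by assumption.

In case (a), consider the first $n$ rows of $B$. If the inverse of this submatrix has norm greater than $\Lambda^2$, one of its rows lies within $\sqrt n/\Lambda^2$ of the span of the others. Conditioning on the other rows bounds the probability of this by $n^{3/2}/(\sigma\Lambda^2)\le\delta/8$. □

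The last lemma uses the fact, also exploited by Blum and Dunagan (2002), that a Gaussian point is unlikely to fall near the boundary of a convex set.

LEMMA A.4. *In the general model, the probability that $C$ is bounded and contains a point of norm greater than $R$ is at most $2m^3/(\sigma R)$.*

PROOF. Fix $b$, and put $\beta:=\max_i|b_i|$ and $K:=\operatorname{conv}\{B_1,\dots,B_m\}$. If $C$ is nonempty and bounded, then $0\in K$. If also $z\in C$ and $|z|>R$, then $\langle y,z/|z|\rangle\ge-\beta/R$ for all $y\in K$. Some coordinate axis therefore meets $K$ in an interval that contains $0$ and has an endpoint within $\sqrt n\beta/R$ of $0$.

Fix an axis. Condition on the differences between the rows, and on the other coordinates of their mean. The interval is then a fixed interval translated by a Gaussian variable of standard deviation $\sigma/\sqrt m$. The event has probability at most $\sqrt{mn}\,\beta/(\sigma R)$ for this axis. Sum over the $n$ axes and use $\mathbb E\beta\le\sqrt{2m}$. □
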